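# Time-Invariant Relative-Output Consensus under Arbitrary Switching of Rooted Digraphs: Exact Conditions for Single-Output or Nonresonant Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider identical linear agents that measure only a weighted sum of relative outputs and exchange no controller states. We ask for which agents every finite family of digraphs with spanning trees admits a linear time-invariant protocol that gives consensus under arbitrary switching. Three conditions on the agent are shown to be sufficient. They are also necessary for all single-output agents, and for all agents without a resonant zero, that is, an invariant zero equal to a sum of an odd number of imaginary-axis eigenvalues. In particular, a stabilizable and detectable single-output agent qualifies exactly when it is minimum phase, or has neither an exponentially unstable mode nor a resonant zero. With relative state measurements, the conditions reduce to stabilizability. Analytic examples illustrate the results.

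## I. INTRODUCTION

Consensus under a changing communication topology is a basic problem of cooperative control. For single integrators it is governed by the existence of directed spanning trees [1], [2]. Higher-order agents are harder, partly because switching consensus systems need not have a common quadratic Lyapunov function [3].

Wen and Ugrinovskii [4] showed that stabilizable linear agents reach consensus under switching among finitely many digraphs with spanning trees. Their theorem uses relative measurements of the whole state and a lower bound on the time between switches. Arbitrary switching was treated in [5] for single-input agents with state coupling on connected undirected graphs. The recent paper [6] permits disconnected graphs, with state coupling, undirected follower graphs, a dwell time and a bound on the instability of the agents.

For relative outputs, the closest earlier work is [7]. It covers minimum-phase, right-invertible agents on switching digraphs, with a positive dwell time fixed before the design. The minimum-phase assumption is removed in [8] by transmitting controller variables, again with a dwell time. On fixed graphs, no such transmission is needed for agents without exponentially unstable modes [9], and imaginary-axis zeros and solvability conditions are studied in [10], [11]. To our knowledge, no exact condition is available for relative outputs under arbitrary directed switching.

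This paper keeps the graph assumption of [4] and removes both the dwell time and the need to measure states. We obtain sufficient conditions for a linear time-invariant protocol to exist for every such graph family. They cover all agents of [4], the identical agents of [7], and many non-minimum-phase agents. We then prove them necessary for single-output agents and for agents without resonant zeros, against protocols of any order.

One obstruction is arithmetic. Agents with transfer function
$$\frac{s^2+b^2}{(s^2+1)(s+1)},\qquad b\ge0,\ b\ne1,$$
admit a protocol for every family if and only if $b$ is not an odd integer. This obstruction is absent on fixed digraphs and under undirected switching. Multi-output agents with a resonant zero are not fully classified here.

The design follows the interpolation approach to gain margins [12], [13] and the duality method of $L_1$-optimal control [14]. The converse is related to the necessity of small-gain conditions [15]. The difficulty specific to our setting is that the perturbation is memoryless, and the graph family must be chosen before the protocol.

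Section II formulates the problem. Section III states and proves the results, Section IV gives examples, and Section V concludes.

*Notation.* $\mathbb C_+$ and $\overline{\mathbb C}_+$ are the open and closed right half-planes, and $\mathbb D_R=\{s\in\overline{\mathbb C}_+:|s|\le R\}$. The imaginary unit is $\mathrm i$, and $\operatorname{spr}$ is the spectral radius. $\mathcal S$ is the ring of real, proper, stable rational functions. For strictly proper $\tau\in\mathcal S$, $\|\tau\|_1$ is the $L_1$ norm of its impulse response. Stochastic means row-stochastic.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

A digraph on $N\ge2$ nodes has weights $a_{ij}\ge0$, with $a_{ij}>0$ when node $i$ receives from node $j\neq i$. Its Laplacian $L$ has off-diagonal entries $-a_{ij}$ and zero row sums. The digraph is *rooted* if it contains a directed spanning tree.

For a bounded set $\Sigma$ of complex $p\times p$ matrices, let $\Sigma^j$ be the set of products of $j$ members. Define
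$$\operatorname{spr}\Sigma=\sup_{M\in\Sigma}\operatorname{spr}M,\qquad \operatorname{jsr}\Sigma=\lim_{j\to\infty}\sup_{M\in\Sigma^j}\|M\|^{1/j}.$$

**Lemma 1** ([16]; [17, Theorem B]). One has $\operatorname{jsr}\Sigma=\sup_j(\operatorname{spr}\Sigma^j)^{1/j}$. Moreover, there are $c_p$ and $k_p$, depending only on $p$, such that
$$\operatorname{jsr}\Sigma\le c_p\max_{1\le j\le k_p}(\operatorname{spr}\Sigma^j)^{1/j}.$$

**Lemma 2** ([18]). The ring $\mathcal S$ is Euclidean, so a matrix over $\mathcal S$ can be triangularized by unimodular row operations, and also by unimodular column operations. Let $G=D^{-1}Z$ be a left coprime factorization of a strictly proper $G$. If $X,Y$ are matrices over $\mathcal S$, $Y(\infty)$ is invertible and $DY+ZX$ is unimodular, then $XY^{-1}$ stabilizes $G$ in negative feedback. For stabilizable and detectable realizations, the closed-loop matrix is Hurwitz.

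### B. Problem formulation

The agents are
$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=1,\dots,N,\tag{1}$$
with $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, $y_i\in\mathbb R^p$. A *protocol* is a linear time-invariant law of any finite order,
$$\dot\chi_i=A_c\chi_i+B_c\zeta_i,\qquad u_i=C_c\chi_i+D_c\zeta_i,\qquad \zeta_i=\sum_j a_{ij}(t)(y_j-y_i).\tag{2}$$

**Assumption 1.** The Laplacian $L(t)$ takes values in a *rooted family* $\mathcal F$, meaning a finite set of Laplacians of rooted digraphs on the same nodes. The roots may differ.

Switching signals are piecewise constant, with finitely many switches on bounded intervals. Constant signals count as periodic.

**Definition 1.** A protocol *solves* $\mathcal F$ if $x_i(t)-x_j(t)\to0$ for all $i,j$, all initial states of (1)–(2) and all switching signals. The agent is *consensusable* if every rooted family is solved by some protocol.

As in [4], the protocol may depend on the family but not on the signal.

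## III. MAIN RESULTS

### A. Conditions for consensus

Put $\xi_i=(x_i,\chi_i)$ and
$$\mathcal A=\begin{bmatrix}A&BC_c\\0&A_c\end{bmatrix},\quad \mathcal B=\begin{bmatrix}BD_c\\B_c\end{bmatrix},\quad \mathcal C=[\,C\ \ 0\,].$$
One agent in unity negative feedback with its controller has state matrix and transfer matrix
$$H=\mathcal A-\mathcal B\mathcal C,\qquad T(s)=\mathcal C(sI-H)^{-1}\mathcal B.$$
With $W=I-L$, the network becomes
$$\dot\xi_i=H\xi_i+\mathcal Bw_i,\qquad w_i=\sum_jW_{ij}(t)y_j.\tag{3}$$
Following [4], let $\Xi=[I_{N-1},-\mathbf 1]$ and $e=(\Xi\otimes I)\xi$. Define $\widehat W$ by $\widehat W\Xi=\Xi W$. Then
$$\dot e=\big(I\otimes H+\widehat W(t)\otimes\mathcal B\mathcal C\big)e.\tag{4}$$

The conditions involve two subspaces $U(s)\subseteq V(s)$ of $\mathbb C^p$:
$$U(s)=C\ker(sI-A),\qquad V(s)=\{Cx:(sI-A)x\in\operatorname{im}B\}.$$
Let $r$ be the normal rank of $G(s)=C(sI-A)^{-1}B$. We have
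$$\operatorname{rank}\begin{bmatrix}sI-A&B\\C&0\end{bmatrix}=\operatorname{rank}[\,sI-A\ \ B\,]+\dim V(s).\tag{5}$$
Thus, for stabilizable $(A,B)$ and $s\in\overline{\mathbb C}_+$, one has $\dim V(s)\le r$, with strict inequality exactly at the invariant zeros.

Let $\Omega=\{\omega\in\mathbb R:\mathrm i\omega\text{ is an eigenvalue of }A\}$, so that $\Omega=-\Omega$. The *resonance set* is
$$\mathcal R=\{\mathrm i(\omega_1+\dots+\omega_l):\ l\text{ odd},\ \omega_1,\dots,\omega_l\in\Omega\},$$
where repetitions are allowed. Consider the following conditions.

- **(C1)** $(A,B)$ is stabilizable and $(A,C)$ is detectable.
- **(C2)** For every $R>0$ there are $q\ge0$ and a real $q\times p$ matrix $S$ that is injective on $U(s)$ for all $s\in\mathbb C_+$ and satisfies $SV(s)=\mathbb C^q$ for all $s\in\mathbb D_R$.
- **(C3)** The agent is *nonresonant*: it has no invariant zero in $\mathcal R$.

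Condition (C2) asks for constant combinations of the outputs that see every exponentially unstable mode, are right-invertible, and have no zero in $\mathbb D_R$. It holds with $q=0$ if $A$ has no eigenvalue in $\mathbb C_+$.

**Theorem 1.**

(a) If (C1)–(C3) hold, the agent is consensusable. For each rooted family $\mathcal F$ there are a protocol and $c,\gamma>0$ such that $\|e(t)\|\le c\exp(-\gamma t)\|e(0)\|$ for every measurable $L(t)$ in the convex hull of $\mathcal F$.

(b) Suppose that (C1) fails, or (C2) fails, or $p=1$ and (C3) fails. Then there is one rooted family, consisting of complete weighted digraphs, on which every protocol fails for some periodic switching signal.

Hence (C1)–(C3) are necessary and sufficient for single-output agents, and (C1)–(C2) are necessary and sufficient for nonresonant agents.

**Corollary 1.** Let $p=1$ and let (C1) hold. If $A$ has an eigenvalue in $\mathbb C_+$, the agent is consensusable if and only if it has no invariant zero in $\overline{\mathbb C}_+$. Otherwise, it is consensusable if and only if it has no invariant zero in $\mathcal R$.

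*Proof.* In the first case $r=1$ and (C2) forces $q=1$. So (C2) says that $V(s)=\mathbb C$ on $\overline{\mathbb C}_+$, which implies (C3). In the second case (C2) holds with $q=0$. ∎

**Corollary 2.** Let (C1) and (C3) hold. Let $g$ be the largest geometric multiplicity of an eigenvalue of $A$ in $\mathbb C_+$, with $g=0$ if there is none. Suppose that $r=p$ or $g<r$. Then the agent is consensusable if and only if $\dim V(s)\ge g$ for all $s\in\overline{\mathbb C}_+$.

*Proof.* By detectability, $g=\max_{s\in\mathbb C_+}\dim U(s)\le r$. Condition (C2) gives $g\le q\le\dim V(s)$ on $\mathbb D_R$, which proves necessity.

For the converse, the case $g=0$ is immediate, and $S=I$ works if $g=r=p$. Let $0<g<r$. For all but finitely many $s\in\mathbb C$, the two terms on the right of (5) are $n$ and $r$. For each such $s$, the complex $g\times p$ matrices with $SV(s)\ne\mathbb C^g$ form a variety of codimension $r-g+1\ge2$. These varieties form an algebraic family with one parameter, so their union lies in a proper algebraic set. Surjectivity at the finitely many remaining points of $\overline{\mathbb C}_+$, and injectivity on the spaces $U(s)$, $s\in\mathbb C_+$, exclude finitely many further proper algebraic sets. A real $S$ outside all of them satisfies (C2) for every $R$. ∎

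**Remark 1.** A minimum-phase, right-invertible agent satisfying (C1) satisfies (C3), and satisfies (C2) with $S=I$. So the dwell time in the state synchronization result of [7] can be dropped. The agents of [4] are treated in Remark 2. In Theorem 1(b), the failing signal has a positive dwell time, which may depend on the protocol.

### B. Proof of sufficiency

**Lemma 3.** For each rooted family $\mathcal F$ there are $\kappa>0$ and $\rho\in(0,1)$ with the following property. Suppose that $H$ is Hurwitz and that $\Gamma=[\|T_{ab}\|_1]$ satisfies $\operatorname{spr}\Gamma<1/\rho$. Then the protocol obtained by dividing $B_c$ and $D_c$ by $\kappa$ gives the estimate in Theorem 1(a).

*Proof.* Take $\kappa$ larger than all diagonal entries of all $L\in\mathcal F$. The scaled protocol gives (4) with $W=I-L/\kappa$, which is stochastic with positive diagonal.

We first use a standard argument (cf. [19]). In a product of $N^2$ such matrices, some node $v$ is a root of at least $N$ factors. As factors are applied, the support of column $v$ never shrinks, and it grows at each of these $N$ factors until it is full. So every such product has a positive column. There are finitely many products, so they contract $\max_i x_i-\min_i x_i$ by a common factor $\theta<1$.

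This seminorm induces a norm $|\cdot|_o$ on the vectors $\Xi x$. Fix $\rho\in(\theta^{1/N^2},1)$ and put
$$|v|_*=\sup\rho^{-k}|\widehat W_k\cdots\widehat W_1v|_o,$$
the supremum being over $k\ge0$ and all choices of factors. This is a norm with $|\widehat Wv|_*\le\rho|v|_*$, and the inequality extends to the convex hull.

Let $h_{ab}$ be the impulse response of $T_{ab}$. Choose $\gamma>0$ so small that $H+\gamma I$ is Hurwitz and $\Gamma_\gamma=[\int_0^\infty \exp(\gamma t)|h_{ab}(t)|\,dt]$ has spectral radius below $1/\rho$. Let $Y_a(t)\in\mathbb R^{N-1}$ be the disagreement vector of output component $a$, and put $\mu_a(t)=\sup_{u\le t}\exp(\gamma u)|Y_a(u)|_*$.

By (4), $Y_a$ is a free response of $I\otimes H$ plus $\sum_b h_{ab}*(\widehat WY_b)$. Hence, componentwise,
$$\mu(t)\le c_1\|e(0)\|\mathbf 1+\rho\Gamma_\gamma\mu(t).$$
Since $(I-\rho\Gamma_\gamma)^{-1}$ is nonnegative, $\mu(t)\le c_2\|e(0)\|\mathbf 1$. Variation of constants in (4) gives the estimate. ∎

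It remains to make $\operatorname{spr}\Gamma<1+\varepsilon$ for any given $\varepsilon>0$. We start with one channel.

**Lemma 4.** Given $A$ and $\varepsilon>0$, there is $R>0$ with the following property. Let $z,d\in\mathcal S$ be nonzero, with $d(\infty)\ne0$. Suppose that each has at most $n$ zeros in $\overline{\mathbb C}_+$, counted with multiplicity, and that those of $d$ are eigenvalues of $A$. Suppose also that either

(i) $z$ has no zero in $\mathbb D_R$, or

(ii) $d$ has no zero in $\mathbb C_+$ and $z$ has none in $\mathcal R$.

Then some strictly proper $\tau\in\mathcal S$ satisfies $\tau/z\in\mathcal S$, $(1-\tau)/d\in\mathcal S$ and $\|\tau\|_1<1+\varepsilon$.

*Proof.* Take $R>\operatorname{spr}A$. In both cases $z$ and $d$ then have no common zero in $\overline{\mathbb C}_+$. Let $\mathcal P$ consist of the real-valued combinations of the functions $t^ke^{-\lambda t}$, where $\lambda\in\overline{\mathbb C}_+$ is a zero of $d$ of multiplicity greater than $k$. Define $\mathcal Z$ in the same way from $z$. We first show that
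$$|\phi(0)|\le(1+\varepsilon/2)\|f\|_\infty\tag{6}$$
whenever $\phi\in\mathcal P$, $\psi\in\mathcal Z$ and $f=\phi+\psi$ is bounded on $[0,\infty)$.

*Case (i).* Put $\delta=R^{-1/2}$ and
$$(\mathcal Mf)(t)=\frac1\delta\int_0^\delta f(t+u)\,du,\qquad \mathcal D=\prod_\lambda\Big(\mathcal M-\frac{1-e^{-\lambda\delta}}{\lambda\delta}\Big).$$
The product is over the zeros of $z$ in $\overline{\mathbb C}_+$, with multiplicity. The factor for $\lambda$ lowers the polynomial degree of $t^ke^{-\lambda t}$, so $\mathcal D\psi=0$. Each subtracted scalar has modulus at most $2R^{-1/2}$. Thus
$$\|\mathcal D\phi\|_\infty\le(1+2R^{-1/2})^n\|f\|_\infty.$$

Let $\mathcal E$ be the complex span of all $t^ke^{-\lambda t}$ with $k<n$ and $\lambda$ an eigenvalue of $A$. On this fixed finite-dimensional space, $\mathcal D\to I$ as $R\to\infty$, uniformly in $z$. Also, $\mathcal D$ preserves the subspace of bounded functions. For large $R$ it is therefore invertible on both $\mathcal E$ and that subspace. Hence $\phi$ is bounded and $\|\phi\|_\infty\le(1+o(1))\|\mathcal D\phi\|_\infty$. This proves (6) for large $R$.

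*Case (ii).* If $\Omega$ is empty, then $\phi=0$. Otherwise put
$$c(t)=\frac1{|\Omega|}\sum_{\omega\in\Omega}e^{\mathrm i\omega t},\qquad \langle f\rangle=\lim_{t\to\infty}\frac1t\int_0^t f(u)\,du.$$
The function $c$ is real and almost periodic, with $|c|\le c(0)=1$.

A bounded exponential polynomial contains no term $t^ke^{\mathrm i\omega t}$ with $k\ge1$, and $\phi,\psi$ have disjoint exponents. So $\phi$ is a trigonometric polynomial with frequencies in $\Omega$. Likewise, $\psi$ is a decaying function plus a trigonometric polynomial with exponents outside $\mathcal R=-\mathcal R$. For odd $l$, all exponents of $c^l$ lie in $\mathcal R$. Hence $\langle c^l\psi\rangle=0$, and
$$|\langle c^l\phi\rangle|\le\langle|c|^l\rangle\,\|f\|_\infty.$$

The numbers $b_\omega=\langle c^le^{\mathrm i\omega t}\rangle/\langle|c|^l\rangle$ have modulus at most one. By Hölder's inequality, their average over $\Omega$ satisfies
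$$\frac{\langle c^{l+1}\rangle}{\langle|c|^l\rangle}\ge\langle c^{l+1}\rangle^{1/(l+1)}.$$
The right side tends to one along odd $l$, because each set $\{t:c(t)>1-\delta\}$, $\delta>0$, has positive lower density. So every $b_\omega\to1$, and $\langle c^l\phi\rangle/\langle|c|^l\rangle\to\phi(0)$. This proves (6).

*Duality.* Consider all $\tau\in\mathcal S$ with $\|\tau\|_1<1+\varepsilon$ and relative degree larger than that of $z$. Their impulse responses $h$ define a convex set of functionals $f\mapsto\int_0^\infty hf$ on the finite-dimensional space $\mathcal P\oplus\mathcal Z$. The two divisibility requirements say exactly that this functional is $\phi+\psi\mapsto\phi(0)$.

If no $\tau$ meets them, separation gives a nonzero $f=\phi+\psi$ with $\int hf\le\phi(0)$ for all these $h$. Take $\tau=a(1+t_0s/k)^{-k}$ with $|a|<1+\varepsilon$ and $t_0>0$. As $k\to\infty$, this function and its derivatives converge to those of $ae^{-t_0s}$, so $\int hf\to af(t_0)$. Therefore $(1+\varepsilon)\|f\|_\infty\le\phi(0)$, contradicting (6). ∎

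*Proof of Theorem 1(a).* If $r=0$, then (C1) makes $A$ Hurwitz and $u_i=0$ suffices. Let $r\ge1$. Take $\rho$ from Lemma 3, put $\varepsilon=1/\rho-1$, and take $R$ from Lemma 4.

*Step 1: choice of outputs.* Condition (C2) gives some $q\le r$. By (5) and compactness of $\mathbb D_R$, the $q\times p$ matrices satisfying (C2) for this $R$ form a nonempty open set. Fix $s_0\in\overline{\mathbb C}_+$ with $\dim V(s_0)=r$.

By (C3), for each $s$ in the countable set $\mathcal R\cup\{s_0\}$, almost every real $r\times p$ matrix maps $V(s)$ bijectively onto $\mathbb C^r$. Choose $\widetilde S$ with all these properties and with its first $q$ rows in the open set. Then $(A,\widetilde SC)$ is detectable: for eigenvalues in $\mathbb C_+$ use (C2), and for those in $\mathrm i\Omega\subseteq\mathcal R$ use $U\subseteq V$.

Each agent can form $\widetilde S\zeta_i$, so we replace $C$ by $\widetilde SC$. Now $p=r$, $V(s)=\mathbb C^r$ on $\mathcal R\cup\{s_0\}$, and $S$ selects the first $q$ coordinates.

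*Step 2: triangular factors.* Choose $F$ with $A_F=A-FC$ Hurwitz. The standard left coprime factors of $G$ are
$$D=I-C(sI-A_F)^{-1}F,\qquad Z=C(sI-A_F)^{-1}B.$$
For $s\in\overline{\mathbb C}_+$, direct substitution and coprimeness give
$$\ker D(s)=U(s),\qquad D(s)V(s)\subseteq\operatorname{im}Z(s),\qquad \operatorname{rank}[D(s)\ \ Z(s)]=r.\tag{7}$$
Also, $\det D=\det(sI-A)/\det(sI-A_F)$, and every minor of $Z$ is a polynomial of degree at most $n$ divided by $\det(sI-A_F)$.

Multiply $D$ and $Z$ on the left by a unimodular matrix that makes $D$ lower triangular. This preserves (7). Then choose a unimodular $\Upsilon$ with $Z\Upsilon=[Z_1\ \ 0]$ and $Z_1$ square and lower triangular. Let $d_j$ and $z_j$ be the diagonal entries of $D$ and $Z_1$.

The product of the $z_j$ is nonzero and divides every $r\times r$ minor of $Z$. Together with the formula for $\det D$, this shows that each pair $(z_j,d_j)$ meets the standing hypotheses of Lemma 4.

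Suppose the first $j$ coordinates map $V(s)$ onto $\mathbb C^j$, where $s\in\overline{\mathbb C}_+$. By triangularity and (7), the range of the first $j$ rows of $D(s)$ lies in that of the first $j$ rows of $Z(s)$. The latter rows are therefore independent, so $z_1(s)\cdots z_j(s)\ne0$. Consequently, $z_1,\dots,z_q$ have no zero in $\mathbb D_R$, and no $z_j$ has a zero in $\mathcal R$.

If $d_j(s)=0$ with $j>q$ and $s\in\mathbb C_+$, then $\ker D(s)=U(s)$ contains a nonzero vector whose first $q$ coordinates vanish. This contradicts (C2). So case (i) of Lemma 4 applies for $j\le q$, and case (ii) applies for $j>q$. Let $\tau_1,\dots,\tau_r$ be the resulting functions.

*Step 3: the controller.* Put
$$X=\Upsilon\begin{bmatrix}\operatorname{diag}(\tau_j/z_j)\\0\end{bmatrix},\qquad Y=\operatorname{diag}\big((1-\tau_j)/d_j\big).$$
Then $Y(\infty)$ is invertible, and $DY+ZX$ is lower triangular with unit diagonal. By Lemma 2, a minimal realization of $XY^{-1}$ makes $H$ Hurwitz. Moreover,
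$$T=I-Y(DY+ZX)^{-1}D$$
is lower triangular with diagonal entries $\tau_j$. Thus $\operatorname{spr}\Gamma=\max_j\|\tau_j\|_1<1/\rho$, and Lemma 3 applies. ∎

**Remark 2.** The setting of [4] has $C=I$ and $K=\frac12B^TP^{-1}$, where $P>0$, $\beta>0$ and
$$AP+PA^T-BB^T+\beta P<0.$$
Such $P,\beta$ exist exactly when $(A,B)$ is stabilizable. We may assume that $B$ has full column rank. Then $\dim V(s)=m=r$ on $\overline{\mathbb C}_+$, which gives (C3).

If $0\ne x\in V(s)\cap\ker K$, testing the inequality on $P^{-1}x$ gives $2\operatorname{Re}s+\beta<0$. So $K$ maps $V(s)$ bijectively onto $\mathbb C^m$ on $\overline{\mathbb C}_+$, and (C2) holds with $S=K$.

The protocol can remain static in this case. Take $y=Kx$, and make $\Lambda=KB>0$ diagonal by an orthogonal change of inputs. The zero dynamics are Hurwitz by the previous paragraph. So the loop $u=\alpha(w-y)$ is stable for large $\alpha$ and satisfies
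$$(sI+\alpha\Lambda)y=G_0(s)y+\alpha\Lambda w,$$
where $G_0$ is stable, proper and independent of $\alpha$. The entries of $(sI+\alpha\Lambda)^{-1}G_0$ have $L_1$ norm $O(1/\alpha)$, so $\Gamma\to I$. By Lemma 3, the gain of [4] works without a dwell time for all large coupling strengths. The required strength may exceed the threshold in [4].

### C. Proof of necessity

Let $J=\mathbf 1\mathbf 1^T/N$. For $\rho\in(0,1)$, let $\mathcal F(N,\rho)$ consist of the Laplacians $I-W$ with
$$W=(1-\rho)J+\rho\Pi,\tag{8}$$
where $\Pi$ is $J$ or a stochastic matrix with entries in $\{0,1\}$. This is a finite family of complete weighted digraphs. A protocol *passes* the family if it gives consensus for all periodic switching signals.

Replacing $C_c$ by $B^+BC_c$, where $B^+$ is the pseudoinverse, and deleting unobservable controller states does not change $Bu_i$. We assume this has been done. Then $(\mathcal A,[I\ \ 0])$ is observable. Consensus of the $x_i$ gives $\zeta_i\to0$, and observability then gives $e\to0$.

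**Lemma 5.** If a protocol passes $\mathcal F(N,\rho)$, then $H$ is Hurwitz. Moreover, no real or complex solution of (4), (8) grows exponentially, for any measurable stochastic $\Pi(t)$.

*Proof.* The choice $\Pi=J$ gives $\widehat W=0$, so $H$ is Hurwitz. Let $\Sigma$ be the bounded set of transition matrices of (4) over $[0,1]$ under switching signals. Every finite product of its members is the period map of a periodic signal, so it has spectral radius below one. Lemma 1 gives $\operatorname{jsr}\Sigma\le1$, and the same holds for the closure of $\Sigma$.

A measurable signal in the convex hull of the family is a weak-* limit of switching signals. Its transition matrices over unit intervals therefore lie in that closure. Finally, every stochastic matrix is a convex combination of stochastic matrices with entries in $\{0,1\}$. ∎

For $s\in\overline{\mathbb C}_+$, $\nu\in\mathbb R^2$ and a trigonometric polynomial $f(\theta)=\sum_{\mathbf m\in\{0,1\}^2}c_{\mathbf m}e^{\mathrm i\mathbf m\cdot\theta}$ on the two-dimensional torus, write
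$$T[f;s,\nu]=\sum_{\mathbf m}c_{\mathbf m}T(s+\mathrm i\,\mathbf m\cdot\nu).$$
The next lemma bounds these expressions using a family that does not depend on the protocol.

**Lemma 6.** For each $\varepsilon>0$ there are $N$ and $\rho$, depending only on $\varepsilon$ and $p$, with the following property. For every protocol passing $\mathcal F(N,\rho)$, some conjugation-invariant norm on $\mathbb C^p$ satisfies
$$\|T[f;s,\nu]\|\le(1+\varepsilon)\|f\|_\infty\quad\text{for all such }f,s,\nu.\tag{9}$$

*Proof. Step 1: the family.* Choose $\delta>0$ and an integer $h$ with $c_p^{1/h}(1+2\delta)<1+\varepsilon$, and put $l=hk_p$.

Take a Fejér kernel of high order on the torus and correct four of its coefficients. This gives a trigonometric polynomial $\Psi$ such that $\Psi e^{\mathrm i\mathbf m\cdot\theta}$ has mean one for $\mathbf m\in\{0,1\}^2$, while $|\Psi|$ has mean below $1+\delta$. On a sufficiently fine uniform grid $\Theta$, for all shifts $\vartheta$ and these $\mathbf m$,
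$$\frac1{|\Theta|}\sum_{\theta\in\Theta}\Psi(\theta+\vartheta)e^{\mathrm i\mathbf m\cdot(\theta+\vartheta)}=1,\qquad \frac1{|\Theta|}\sum_{\theta\in\Theta}|\Psi(\theta+\vartheta)|\le1+\delta.\tag{10}$$

Choose $n_0\ge3$ and $\rho<1$ with $\rho\cos(\pi/n_0)\ge(1+\delta)/(1+2\delta)$. Put $N=l|\Theta|n_0$. Label the agents by $(a,\theta,\sigma)$, where $1\le a\le l$, $\theta\in\Theta$ and $\sigma^{n_0}=1$.

*Step 2: short products.* Let $j\le l$ and $M_a=T[f_a;s_a,\nu_a]$ for $1\le a\le j$. Assume that $\|f_a\|_\infty\le1$ and that all $s_a$ have the same real part $\eta>0$. We claim that
$$\operatorname{spr}(M_j\cdots M_1)\le(1+2\delta)^j.\tag{11}$$
Otherwise there are $\mu$ with $|\mu|>1+2\delta$ and nonzero vectors $v_a$ with $M_av_a=\mu v_{a+1}$, indices taken modulo $j$. Let $c_{a,\mathbf m}$ be the coefficients of $f_a$, and define
$$\xi_{a,\theta}(t)=e^{s_at}\sum_{\mathbf m}c_{a,\mathbf m}e^{\mathrm i\mathbf m\cdot(\theta+\nu_at)}\big((s_a+\mathrm i\,\mathbf m\cdot\nu_a)I-H\big)^{-1}\mathcal Bv_a.$$
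This solves $\dot\xi=H\xi+\mathcal Bw$ with input $w_{a,\theta}=e^{s_at}f_a(\theta+\nu_at)v_a$. By (10), the outputs $y_{a,\theta}=\mathcal C\xi_{a,\theta}$ satisfy
$$\frac1{|\Theta|}\sum_\theta\Psi(\theta+\nu_at)y_{a,\theta}(t)=\mu e^{s_at}v_{a+1}.\tag{12}$$
Since $|e^{(s_{a+1}-s_a)t}|=1$, each $w_{a+1,\theta'}$ is a linear combination of the $y_{a,\theta}$ with continuous scalar coefficients. Their moduli sum to at most $(1+\delta)/|\mu|\le\rho\cos(\pi/n_0)$.

Give agent $(a,\theta,\sigma)$ the state $\sigma\xi_{a,\theta}$ and input $\sigma w_{a,\theta}$ if $a\le j$, and zero state and input otherwise. The outputs sum to zero, so the term $J$ in (8) contributes nothing. The convex hull of the $n_0$-th roots of unity contains the disc of radius $\cos(\pi/n_0)$. Hence every input is $\rho$ times a convex combination of the $N$ outputs, with measurable weights.

We have constructed a complex solution of (3), (8). Its states sum to zero, and by (12) they grow like $e^{\eta t}$. So its disagreement grows exponentially, contradicting Lemma 5. This proves (11).

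*Step 3: the norm.* By continuity, (11) also holds for $\eta=0$. Let $\Sigma$ be the bounded set of all $T[f;s,\nu]$ with $\operatorname{Re}s=0$ and $\|f\|_\infty\le1$. Lemma 1, applied to $\Sigma^h$, gives
$$\operatorname{jsr}\Sigma\le c_p^{1/h}(1+2\delta)<1+\varepsilon.$$
Define
$$\|v\|=\sup_{j\ge0}\ \sup_{M\in\Sigma^j}(1+\varepsilon)^{-j}\|Mv\|_2.$$
This norm is conjugation-invariant because $\Sigma$ is closed under conjugation. It gives (9) on the imaginary axis, and the maximum principle extends (9) to $\overline{\mathbb C}_+$. ∎

**Lemma 7.** Let $\tau_k$ be scalar, strictly proper, stable rational functions with complex coefficients. Suppose they satisfy (9) with $\varepsilon=\varepsilon_k\to0$.

(i) The set $\{\omega\in\mathbb R:\tau_k(\mathrm i\omega)\to1\}$ is closed under $(\omega_0,\omega_1,\omega_2)\mapsto\omega_1+\omega_2-\omega_0$.

(ii) If $\tau_k(1)\to1$, then $\tau_k\to1$ uniformly on each $\mathbb D_R$.

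*Proof.* For $|a|=|b|=1$,
$$6(3-|1+a+b|)\ge9-|1+a+b|^2=|1-a|^2+|1-b|^2+|a-b|^2\ge2|1-a||1-b|.$$
Put $a=e^{\mathrm i\theta_1}$ and $b=e^{\mathrm i\theta_2}$. It follows that
$$f=1+a+b+\tfrac c3(1-a)(1-b)$$
has $\|f\|_\infty\le3$ whenever $|c|=1$.

Let $\omega_3=\omega_1+\omega_2-\omega_0$ and $t_j=\tau_k(\mathrm i\omega_j)$. Apply (9) with $s=\mathrm i\omega_0$ and $\nu=(\omega_1-\omega_0,\omega_2-\omega_0)$, and maximize over $c$. This gives
$$|t_0+t_1+t_2|+\tfrac13|t_0-t_1-t_2+t_3|\le3(1+\varepsilon_k).$$
With $\delta_k(\omega)=|1-\tau_k(\mathrm i\omega)|$, the triangle inequality yields
$$\delta_k(\omega_3)\le4\big(\delta_k(\omega_0)+\delta_k(\omega_1)+\delta_k(\omega_2)\big)+9\varepsilon_k.\tag{13}$$
This proves (i).

For (ii), the choice $f=1$ gives $|\tau_k|\le1+\varepsilon_k$. So the bounded harmonic function $u_k=1+\varepsilon_k-\operatorname{Re}\tau_k$ satisfies $|1-\tau_k|^2\le2u_k+\varepsilon_k^2$. By Poisson's formula,
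$$\frac1\pi\int_{\mathbb R}\frac{\delta_k(\omega)^2}{1+\omega^2}\,d\omega\le2u_k(1)+\varepsilon_k^2\to0.$$
Thus $\delta_k\to0$ in $L_1$ on bounded intervals. In (13), take $\omega_1=\omega_2=\omega+t$ and $\omega_0=\omega+2t$, and integrate over $t\in[0,1]$. It follows that $\delta_k\to0$ uniformly on bounded intervals. Hence $(1-\tau_k(s))/(1+s)\to0$ uniformly on the imaginary axis, and by the maximum principle on $\overline{\mathbb C}_+$. ∎

*Proof of Theorem 1(b).* Suppose that every family $\mathcal F(N,\rho)$ is passed by some protocol. We derive (C1), (C2) and, for $p=1$, (C3).

By Lemma 5, some output feedback stabilizes one agent. This gives (C1). Also, whenever $H$ is Hurwitz and $s\in\overline{\mathbb C}_+$,
$$T(s)v=v\quad\text{for }v\in U(s),\qquad \operatorname{im}T(s)\subseteq V(s).\tag{14}$$
For the first statement, let $Ax=sx$ and $\xi=(x,0)$, so that $(sI-H)\xi=\mathcal BCx$. For the second, the first block row of $(sI-H)\xi=\mathcal Bw$ gives $(sI-A)x\in\operatorname{im}B$.

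*Step 1: a limiting projection.* Lemma 6 with $\varepsilon=1/k$ provides transfer matrices $T_k$ and norms $\|\cdot\|_k$. By John's ellipsoid theorem and conjugation invariance, there are real invertible matrices $Q_k$ such that the norms $v\mapsto\|Q_k^{-1}v\|_k$ are equivalent to the Euclidean norm, with constants depending only on $p$.

Along a subsequence, these norms converge uniformly on the unit sphere to a norm $\|\cdot\|$. In this fixed norm, $\widetilde T_k=Q_kT_kQ_k^{-1}$ satisfies (9) with some $\varepsilon_k\to0$. By Montel's theorem, we may also assume that $\widetilde T_k$ converges on $\mathbb C_+$ to a holomorphic $T_\infty$ with $\|T_\infty(s)\|\le1$. The mean ergodic theorem shows that
$$E=\lim_{l\to\infty}\frac1l\sum_{j=1}^lT_\infty(1)^j$$
is a real projection onto $\ker(I-T_\infty(1))$, with $\|E\|\le1$.

Let $q=\operatorname{rank}E$. Choose a real $q\times p$ matrix $E'$ with $\ker E'=\ker E$, and put $S_k=E'Q_k$. Fix $R$. We show that $S_k$ satisfies (C2) for all large $k$.

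*Step 2: surjectivity.* We claim that for large $k$, $E\widetilde T_k(s)$ is injective on $\operatorname{im}E$ for every $s\in\mathbb D_R$. Otherwise, along a subsequence, there are $s_k\in\mathbb D_R$ and unit vectors $v_k\in\operatorname{im}E$ with $E\widetilde T_k(s_k)v_k=0$.

Take linear functionals $\varphi_k$ of norm one with $\varphi_k(v_k)=1$. The functions $\tau_k(s)=\varphi_k(E\widetilde T_k(s)v_k)$ satisfy the hypotheses of Lemma 7, and $\tau_k(1)\to1$. But $\tau_k(s_k)=0$, contradicting Lemma 7(ii).

Thus $S_kT_k(s)=E'\widetilde T_k(s)Q_k$ has rank $q$ on $\mathbb D_R$. By (14), $S_kV(s)=\mathbb C^q$ there.

*Step 3: injectivity.* Only the finitely many eigenvalues $\lambda\in\mathbb C_+$ of $A$ need checking. Suppose that $S_k$ is not injective on $U(\lambda)$ for infinitely many $k$. By (14), there are unit vectors $v_k\in Q_kU(\lambda)$ with $Ev_k=0$ and $\widetilde T_k(\lambda)v_k=v_k$. A limit point $v$ is a unit vector with $Ev=0$ and $T_\infty(\lambda)v=v$.

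Take $\varphi$ of norm one with $\varphi(v)=1$. Each function $\varphi(T_\infty(s)^jv)$ is holomorphic on $\mathbb C_+$, has modulus at most one, and equals one at $\lambda$. It is therefore identically one. Averaging over $j$ at $s=1$ gives $\varphi(Ev)=1$, a contradiction. This proves (C2).

*Step 4: one output.* Let $p=1$. Detectability and (14) give $T_k(\mathrm i\omega)=1$ for all $\omega\in\Omega$. Since $\Omega=-\Omega$, Lemma 7(i) and induction give $T_k(s)\to1$ for every $s\in\mathcal R$. By (14), $V(s)=\mathbb C$ at these points, which is (C3). ∎

## IV. EXAMPLES

All agents below are minimal realizations of the stated transfer functions.

**Example 1.** Let $G(s)=(s^2+b^2)/((s^2+1)(s+1))$ with $b\ge0$ and $b\ne1$. Here $\mathcal R$ consists of the odd multiples of $\mathrm i$. By Corollary 1, the agent is consensusable exactly when $b\notin\{3,5,7,\dots\}$.

For $b=3$, seven agents already defeat every protocol. Suppose that a protocol passes $\mathcal F(7,0.97)$. By (14), $T(\mathrm i)=1$ and $T(3\mathrm i)=0$. We borrow the third-harmonic injection waveform from power electronics [20]. Put $\theta_i=2\pi i/7$ and
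$$w_i=e^{\eta t}\big[\cos(t+\theta_i)-\tfrac16\cos3(t+\theta_i)\big],\qquad |w_i|\le\tfrac{\sqrt3}2e^{\eta t}.$$
The forced outputs are $y_i=e^{\eta t}[\cos(t+\theta_i)+O(\eta)]$, uniformly in $t$, and they sum to zero. Both $\max_iy_i$ and $-\min_iy_i$ are at least $e^{\eta t}(\cos(\pi/7)-O(\eta))$.

Now $0.97\cos(\pi/7)>0.873>\sqrt3/2$. So for small $\eta>0$, each $w_i$ is $0.97$ times a convex combination of the outputs. This gives an exponentially growing solution of (4), (8), contradicting Lemma 5.

Both direction and switching are needed for this obstruction. Every fixed rooted digraph admits a protocol by [9]. For undirected switching, choose $F\in\mathcal S$ with $F(\mathrm i)=1$ and $F(b\mathrm i)=0$, where $b\ge3$ is odd, and put
$$T(s)=\frac{\varepsilon s}{s^2+\varepsilon s+1}F(s).$$
The controller $T/(G(1-T))$ is proper and stabilizing, and $\sup_\omega|T(\mathrm i\omega)|\to1$ as $\varepsilon\to0$. For finitely many connected undirected graphs and large $\kappa$, the matrices $I-L/\kappa$ are strict Euclidean contractions on $\mathbf 1^\perp$. The $L_2$ small-gain theorem then gives consensus under arbitrary switching.

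**Example 2.** Consider two agents with $r=g=1$, $p=2$ and $\mathcal R=\emptyset$:
$$G_1=\frac1{(s-2)^3}\begin{bmatrix}s\\1-s^2\end{bmatrix},\qquad G_2=\frac1{(s-2)^3}\begin{bmatrix}s-1\\(s-1)^2-\frac14\end{bmatrix}.$$
Neither has an invariant zero. In both cases $V(s)$ is spanned by the numerator, and (C2) forces $q=1$.

Every real combination of the numerators of $G_1$ has a zero in $\overline{\mathbb C}_+$. However, for $S=[1\ \ \varepsilon]$ with small $\varepsilon>0$, the only such zero exceeds $1/\varepsilon$. So $G_1$ is consensusable, although no combination of its outputs is minimum phase. This shows why $S$ must be allowed to depend on $R$.

Every real combination of the numerators of $G_2$ takes opposite values at $1/2$ and $3/2$, so it vanishes in $[1/2,3/2]$. Thus (C2) fails, and $G_2$ is not consensusable.

## V. CONCLUSIONS

The consensus theorem of [4] has been extended from relative states with a dwell time to relative outputs under arbitrary switching, for agents satisfying (C1)–(C3). For single-output agents and for nonresonant agents, these conditions decide exactly whether every finite rooted family admits a linear time-invariant protocol without exchange of controller states. For multi-output agents with resonant zeros, (C1) and (C2) remain necessary, but an exact condition is open. The design also gives no bound on the order of the protocol.

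## REFERENCES

[1] W. Ren and R. W. Beard, Consensus seeking in multiagent systems under dynamically changing interaction topologies, *IEEE Trans. Automatic Control*, vol. 50, 2005.

[2] L. Moreau, Stability of multiagent systems with time-dependent communication links, *IEEE Trans. Automatic Control*, vol. 50, 2005.

[3] A. Olshevsky and J. N. Tsitsiklis, On the nonexistence of quadratic Lyapunov functions for consensus algorithms, *IEEE Trans. Automatic Control*, vol. 53, 2008.

[4] G. Wen and V. Ugrinovskii, Distributed consensus of linear multi-agent systems with switching directed topologies, arXiv:1409.5519, 2014.

[5] M. E. Valcher and I. Zorzan, On the consensus of homogeneous multi-agent systems with arbitrarily switching topology, *Automatica*, vol. 84, 2017.

[6] Y. Chen, T. Liu, and J. Huang, Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, arXiv:2602.07975, 2026.

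[7] T. Yang, H. F. Grip, A. Saberi, M. Zhang, and A. A. Stoorvogel, Synchronization in time-varying networks of non-introspective agents without exchange of controller states, *Proc. American Control Conference*, 2014.

[8] M. Zhang, A. Saberi, and A. A. Stoorvogel, State synchronization of linear and nonlinear agents in time-varying networks, *Int. J. Robust and Nonlinear Control*, vol. 27, 2017.

[9] J. H. Seo, H. Shim, and J. Back, Consensus of high-order linear systems using dynamic output feedback compensator: Low gain approach, *Automatica*, vol. 45, 2009.

[10] A. A. Stoorvogel, M. Zhang, A. Saberi, and H. F. Grip, Synchronization in networks of weakly-non-minimum-phase, non-introspective agents without exchange of controller states, *Proc. American Control Conference*, 2014.

[11] A. A. Stoorvogel, A. Saberi, and M. Zhang, Solvability conditions and design for state synchronization of multi-agent systems, *Automatica*, vol. 84, 2017.

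[12] P. P. Khargonekar and A. Tannenbaum, Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty, *IEEE Trans. Automatic Control*, vol. 30, 1985.

[13] H. Maeda and M. Vidyasagar, Infinite gain margin problem in multivariable feedback systems, *Automatica*, vol. 22, 1986.

[14] M. A. Dahleh and J. B. Pearson, $L^1$-optimal compensators for continuous-time systems, *IEEE Trans. Automatic Control*, vol. 32, 1987.

[15] M. A. Dahleh and Y. Ohta, A necessary and sufficient condition for robust BIBO stability, *Systems & Control Letters*, vol. 11, 1988.

[16] M. A. Berger and Y. Wang, Bounded semigroups of matrices, *Linear Algebra Appl.*, vol. 166, 1992.

[17] J. Bochi, Inequalities for numerical invariants of sets of matrices, *Linear Algebra Appl.*, vol. 368, 2003.

[18] M. Vidyasagar, *Control System Synthesis: A Factorization Approach*. MIT Press, 1985.

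[19] M. Cao, A. S. Morse, and B. D. O. Anderson, Reaching a consensus in a dynamically changing environment: A graphical approach, *SIAM J. Control and Optimization*, vol. 47, 2008.

[20] J. A. Houldsworth and D. A. Grant, The use of harmonic distortion to increase the output voltage of a three-phase PWM inverter, *IEEE Trans. Industry Applications*, vol. IA-20, 1984.
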